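\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dprod}[1]{\langle #1\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Short Proof of Constant Tracking Error\\ for Periodic Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hadiji, Sachs and Guzm\'an state a bound, independent of the horizon, on the error of tracking strongly monotone Lipschitz variational inequalities whose solutions repeat with an unknown period. Their argument goes through a regret analysis of exponential weights with an adaptive learning rate. We prove a stronger bound under the same assumptions, using one telescoping sum and the triangle inequality. The simplification comes from the prediction rule: the learner encloses each past solution in a ball, replays old centers with a lag, and increases the lag when two balls are disjoint. We also show that the original step size can cause divergence, and we recover the original inequality for the original algorithm when the operators are cocoercive.
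\end{abstract}

\section{Introduction and setting.}\label{sec:intro}
When an equilibrium problem changes in cycles of unknown length, a learner has two tasks: locating the solutions of the problems already seen, and deciding which of them comes next. \citet{HSG} handle both at once, by aggregating one algorithm for each candidate period. We show that each task has an elementary solution once the two are separated.

\paragraph{Formal setting.}
The setting is that of Theorem~3.2 in \citet{HSG}, their main constant-error result. The norm is Euclidean, as in their proofs. The operators $F_t:\R^d\to\R^d$, $t\geq1$, are $\mu$-strongly monotone and $L$-Lipschitz: for all $z,z'\in\R^d$,
\[
 \dprod{F_t(z)-F_t(z'),z-z'}\geq\mu\norm{z-z'}^2
 \qquad\text{and}\qquad
 \norm{F_t(z)-F_t(z')}\leq L\norm{z-z'} .
\]
Write $\kappa=L/\mu\geq1$. The variational inequality for $F_t$ on $\R^d$ is solved by the unique zero $Z_t^\star$ of $F_t$. We assume that $Z_{t+k}^\star=Z_t^\star$ for all $t$; the operators themselves need not repeat. The learner knows $\mu$, $L$ and an integer $K\geq k$. In round $t$ it plays a point $Z_t$, and may then evaluate $F_t$ at $O(K)$ points. The first play $Z_1$ is arbitrary. The tracking error and the (unknown) initial distance are
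\[
 \tau_T=\sum_{t=1}^T\norm{Z_t-Z_t^\star}^2
 \qquad\text{and}\qquad
 D_0=\max_t\norm{Z_1-Z_t^\star}.
\]
The guarantee stated by \citet{HSG}, for an algorithm that makes $K+1$ evaluations per round, is
\begin{equation}\label{eq:HSG}
 \tau_T\leq 4D_0^2(2+\kappa)\Big(2(2\kappa^2+1)(2+\kappa)\log K+(2\kappa+1)\kappa k+1\Big).
\end{equation}

\paragraph{Summary of contributions.}
Table~\ref{tab:results} lists the bounds.
\begin{enumerate}
\item Section~\ref{sec:main} contains the new proof in its entirety. It gives $\tau_T\leq16\kappa^2kD_0^2$, which implies \eqref{eq:HSG} for all values of the parameters.
\item Section~\ref{sec:comparison} makes the comparison exact. We obtain \eqref{eq:HSG} within the original budget of $K+1$ evaluations, and we examine what the original algorithm achieves.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|l|}
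\hline
 & Prediction rule & Evaluations & Bound on $\tau_T/D_0^2$\\ \hline
Inequality \eqref{eq:HSG} & Adaptive exponential weights & $K+1$ & $O(\kappa^3k+\kappa^4\log K)$\\ \hline
Theorem~\ref{thm:main} & Replay with a lag & $2K$ & $16\kappa^2k$\\ \hline
Proposition~\ref{prop:budget} & Replay with a lag & $K+1$ & $8k+O(\kappa^4)$\\ \hline
\end{tabular}
\caption{Tracking bounds and number of operator evaluations per round.}\label{tab:results}
\end{table}

\begin{remark}[What is changed]
We keep the hypotheses and the conclusion \eqref{eq:HSG}, but not the algorithm. Some change to its base step is unavoidable, since with the printed step size the error can be unbounded (Example~\ref{ex:rotation}). Replacing its aggregation rule is our choice, and is what shortens the proof.
\end{remark}

\subsection{Related work.}
Tracking bounds for slowly moving solutions are given by \citet{Mokhtari} in optimization and by \citet{Duvocelle} in games. For an unknown period, the only earlier argument for \eqref{eq:HSG} that we know of is that of \citet{HSG}. It combines a linear rate for the correct base algorithm, a regret bound taken from the analysis of AdaHedge \citep{deRooij}, an exp-concavity estimate for the mixability gaps, and a uniform bound on the iterates of the incorrect base algorithms (their Lemmas~3.1 and C.1--C.3). Section~\ref{sec:main} needs none of these four steps. It does keep their idea of running one cyclic method for each candidate period.

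Our other ingredients also have classical sources. The base step and its descent inequality are due to \citet{Korpelevich}. Enclosing the solution in a ball computed from one gradient is the starting point of geometric descent \citep{BLS}. Keeping a hypothesis until it is refuted, and then taking the next one, is learning by enumeration \citep{Gold,BF}. Refuting it through disjoint confidence sets is familiar from adaptive estimation \citep{Lepski,GN}. Our contribution is to combine these ideas so that each ball is charged a bounded number of times.

\section{Constant tracking error without aggregation.}\label{sec:main}

\paragraph{Base algorithms.}
Let $\Phi_t(z)=z-\eta F_t(z-\eta F_t(z))$ be the extra-gradient step with $\eta=1/(\sqrt2L)$. For each candidate period $i\in[K]=\{1,\dots,K\}$, define
\begin{equation}\label{eq:base}
 Z_1^{(i)}=\dots=Z_i^{(i)}=Z_1
 \qquad\text{and}\qquad
 Z_{t+i}^{(i)}=\Phi_t\big(Z_t^{(i)}\big).
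\end{equation}
Once $F_t$ is revealed, let $X_t$ minimize $\norm{F_t(\cdot)}$ among $Z_t^{(1)},\dots,Z_t^{(K)}$. The ball of round $t$ has center and radius
\begin{equation}\label{eq:ball}
 Y_t=X_t-\frac{F_t(X_t)}{2\mu}
 \qquad\text{and}\qquad
 b_t=\frac{\norm{F_t(X_t)}}{2\mu}.
\end{equation}
This takes $2K$ evaluations of $F_t$.

\begin{lemma}\label{lem:balls}
For all $t$ we have $\norm{Y_t-Z_t^\star}\leq b_t\leq\kappa D_0/2$. Moreover, $\sum_{t\geq1}b_t^2\leq\kappa^2kD_0^2$.
\end{lemma}
\begin{proof}
Since $F_t(Z_t^\star)=0$, strong monotonicity gives
\[
 \norm{Y_t-Z_t^\star}^2=\norm{X_t-Z_t^\star}^2-\tfrac1\mu\dprod{F_t(X_t),X_t-Z_t^\star}+b_t^2\leq b_t^2 .
\]
Next, for any $z$ and $w=z-\eta F_t(z)$, expanding the square yields
\[
 \norm{\Phi_t(z)-Z_t^\star}^2=\norm{z-Z_t^\star}^2-2\eta\dprod{F_t(w),w-Z_t^\star}
 +\eta^2\norm{F_t(w)-F_t(z)}^2-\eta^2\norm{F_t(z)}^2 .
\]
The inner product is nonnegative, and $\norm{F_t(w)-F_t(z)}^2\leq\frac12\norm{F_t(z)}^2$ by the Lipschitz property. Hence
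\begin{equation}\label{eq:descent}
 \norm{\Phi_t(z)-Z_t^\star}^2\leq\norm{z-Z_t^\star}^2-\frac{\norm{F_t(z)}^2}{4L^2}.
\end{equation}
Put $a_t=\norm{Z_t^{(k)}-Z_t^\star}$. By the choice of $X_t$, by \eqref{eq:descent}, and because $Z_{t+k}^\star=Z_t^\star$,
\[
 b_t^2\leq\frac{\norm{F_t(Z_t^{(k)})}^2}{4\mu^2}\leq\kappa^2\big(a_t^2-a_{t+k}^2\big).
\]
As $a_1,\dots,a_k\leq D_0$, the sum telescopes to at most $\kappa^2kD_0^2$. The same display shows that $a_{t+k}\leq a_t$. Thus $a_t\leq D_0$ for all $t$, and $b_t\leq La_t/(2\mu)\leq\kappa D_0/2$.
\end{proof}

\paragraph{Replay with a lag.}
The center $Y_t$ is known only after round $t$, so the learner must play an older one. Algorithm~\ref{alg:lag} decides how far back to look.

\begin{algorithm}[h]
\caption{Replay with a lag}\label{alg:lag}
Play $Z_1$, compute $(Y_1,b_1)$, and set the lag $n=1$\;
\For{$t=2,3,\dots$}{
 Play $Z_t=Y_{t-n}$, then compute $(Y_t,b_t)$\;
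 \lIf{$\norm{Y_t-Y_{t-n}}>b_t+b_{t-n}$}{increase $n$ by $1$}
}
\end{algorithm}

\begin{lemma}\label{lem:lag}
For any points $Y_t$ and radii $b_t$ with $\norm{Y_t-Z_t^\star}\leq b_t\leq b$, Algorithm~\ref{alg:lag} satisfies
\[
 \tau_T\leq k(2D_0+b)^2+9\sum_{t=1}^Tb_t^2 .
\]
\end{lemma}
\begin{proof}
Say that a round $t\geq2$ \emph{fails} if it increases the lag, and \emph{passes} otherwise. Let $s=t-n$ be the index that it replays. This index starts at $1$, stays the same after a failure, and grows by one after a pass. In particular $1\leq s<t$, and distinct passing rounds replay distinct indices.

If $n=k$, the balls of rounds $s$ and $t$ both contain $Z_s^\star=Z_t^\star$, so the round passes. Hence at most $k-1$ rounds fail. In each of them,
\[
 \norm{Z_t-Z_t^\star}\leq\norm{Y_s-Z_s^\star}+\norm{Z_s^\star-Z_t^\star}\leq b+2D_0 .
\]
Together with round $1$, they contribute at most $k(2D_0+b)^2$ to $\tau_T$. In a passing round,
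\[
 \norm{Z_t-Z_t^\star}^2\leq\big(\norm{Y_s-Y_t}+b_t\big)^2\leq(b_s+2b_t)^2\leq3b_s^2+6b_t^2 .
\]
Neither $s$ nor $t$ repeats over the passing rounds, so these contribute at most $9\sum_{t\leq T}b_t^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(F_t)$ be $\mu$-strongly monotone and $L$-Lipschitz operators on $\R^d$ with $k$-periodic solutions, and let $K\geq k$. For every $T$, Algorithm~\ref{alg:lag} with the balls \eqref{eq:ball} satisfies
\[
 \sum_{t=1}^T\norm{Z_t-Z_t^\star}^2\leq16\,\kappa^2kD_0^2 .
\]
In particular, it satisfies \eqref{eq:HSG}.
\end{theorem}
\begin{proof}
The two lemmas give $\tau_T\leq\big((2+\kappa/2)^2+9\kappa^2\big)kD_0^2\leq16\kappa^2kD_0^2$. The right-hand side of \eqref{eq:HSG} is at least $36\kappa^2kD_0^2$, because $(2+\kappa)(2\kappa+1)=9\kappa+2(\kappa-1)^2$.
\end{proof}

\section{Comparison to the existing result.}\label{sec:comparison}
Nothing in this section is needed for Theorem~\ref{thm:main}.

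\subsection{Matching the number of evaluations.}
The factor two in the cost of the extra-gradient step can be removed. Every $k\leq K$ has a multiple in $(K/2,K]$, so half of the base algorithms suffice if they are started well. Let $m=\lceil K/2\rceil$. We change only the list of points from which $X_t$ is chosen.
\begin{itemize}
\item For $t\leq K$, use $Z_1,\Phi_t(Z_1),\dots,\Phi_t^{m-1}(Z_1)$.
\item For $t>K$, use the $m$ points $Z_t^{(i)}$ with $K/2<i\leq K$. They follow the recursion in \eqref{eq:base}, now started from $Z_t^{(i)}=Y_{t-i}$ for $K<t\leq K+i$.
\end{itemize}
Each round takes at most $2m\leq K+1$ evaluations. For $K=1$, Theorem~\ref{thm:main} already meets this budget.

\begin{proposition}\label{prop:budget}
Under the assumptions of Theorem~\ref{thm:main}, with $K\geq2$, this variant satisfies
\[
 \tau_T\leq\big(8k+(11\kappa^4+9\kappa^2)\min\{2,K/4\}\big)D_0^2 ,
\]
and therefore \eqref{eq:HSG}.
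\end{proposition}
\begin{proof}
The balls still contain the solutions. For $t\leq K$, summing \eqref{eq:descent} along the list gives $mb_t^2\leq\kappa^2D_0^2$, and the presence of $Z_1$ gives $b_t\leq\kappa D_0/2$. So $\beta=\max_{t\leq K}b_t$ satisfies $K\beta^2\leq\kappa^2D_0^2\min\{2,K/4\}$. For $t>K$, the proof of Lemma~\ref{lem:balls} applies with $k$ replaced by a multiple in $(K/2,K]$, and $D_0$ replaced by $\beta$. It gives $b_t\leq\kappa\beta/2$ and $\sum_{t>K}b_t^2\leq\kappa^2K\beta^2$. By Lemma~\ref{lem:lag},
\[
 \tau_T\leq k(2D_0+\kappa\beta)^2+9(1+\kappa^2)K\beta^2\leq8kD_0^2+(11\kappa^2+9)K\beta^2 .
\]
To deduce \eqref{eq:HSG}, use $\min\{2,K/4\}\leq\log K$ and $11\kappa^4+9\kappa^2\leq8(2+\kappa)^2(2\kappa^2+1)$.
\end{proof}

\subsection{The original tuning.}
\citet{HSG} run \eqref{eq:base} with the forward step $z\mapsto z-\eta F_t(z)$, $\eta=1/L$, in place of $\Phi_t$, and play a convex combination of the base iterates. Their Lemma~3.1 treats this step as a contraction. Under the stated assumptions it need not be one.

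\begin{example}\label{ex:rotation}
Identify $\R^2$ with $\mathbb C$, and let $F_t(z)=e^{2\pi\mathrm i/5}z$ and $Z_1=1$. Then $L=1$, $\mu=\cos(2\pi/5)>0$ and $Z_t^\star=0$. The forward step multiplies by
\[
 c=1-e^{2\pi\mathrm i/5}=2\sin(\pi/5)\,e^{-3\pi\mathrm i/10},\qquad |c|>1,
\]
so $Z_t^{(j)}=c^{\lfloor(t-1)/j\rfloor}$. When $20\cdot K!$ divides $t-1$, all base iterates are real and at least $|c|^{(t-1)/K}$. The tracking error is therefore unbounded, for every $K$ and every choice of weights.
\end{example}

The forward step does behave well when
\begin{equation}\label{eq:coco}
 \eta\norm{F_t(z)}^2\leq\dprod{F_t(z),z-Z_t^\star}\qquad\text{for all $t$ and $z$.}
\end{equation}
This always holds for $\eta=\mu/L^2$. It holds for $\eta=1/L$ if the operators are $(1/L)$-cocoercive, as gradients of $L$-smooth convex functions are. In that case, expanding the square shows that the forward step satisfies \eqref{eq:descent}. Theorem~\ref{thm:main} then holds with the original base algorithms and $K$ evaluations per round.

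For completeness, we record what the original aggregation rule achieves. Unlike Section~\ref{sec:main}, the proof (Appendix~\ref{app:original}) follows the plan of \citet{HSG}.

\begin{proposition}\label{prop:original}
Under the assumptions of Theorem~\ref{thm:main}, run the algorithm of \citet[Theorem~3.2]{HSG} with forward step size $\eta$. If $\eta=1/L$ and \eqref{eq:coco} holds, it satisfies \eqref{eq:HSG}. If $\eta=\mu/L^2$, it satisfies $\tau_T=O\big(\kappa^4(k+\log K)D_0^2\big)$.
\end{proposition}

\section{Discussion, limitations and future work.}
With exact feedback, a wrong period can be refuted with certainty, and a period that is not refuted predicts well. This is why no regret bound is needed. The dependence on $k$ is optimal for deterministic learners. Indeed, take $Z_1=0$ and $F_t(z)=\mu(z-Z_t^\star)$ on $\R$, and choose $Z_t^\star=\pm D_0$ on the side opposite to $Z_t$ for $t\leq k$. Then $\tau_k\geq kD_0^2$. We make no such claim for the dependence on $\kappa$.

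The same certainty is the main limitation. One corrupted evaluation can push the lag past $k$, so noisy feedback would call for a different test. Our argument also gives no regret bound against arbitrary periodic comparators, and so does not replace Theorem~3.1 of \citet{HSG}, which treats bounded domains with one evaluation per round.

\appendix
\section{Proof of Proposition~\ref{prop:original}.}\label{app:original}
We first restate the aggregation rule. It plays $Z_t=\sum_ip_{t,i}Z_t^{(i)}$. Put $g_t=F_t(Z_t)$ and
\[
 r_{t,i}=\dprod{g_t,Z_t-Z_t^{(i)}}-\frac\mu2\norm{Z_t-Z_t^{(i)}}^2,\qquad
 R_{t,i}=\sum_{s\leq t}r_{s,i},\qquad \Delta_t=\sum_{s\leq t}\delta_s .
\]
While $\Delta_{t-1}=0$, the distribution $p_t$ is uniform on the maximizers of $R_{t-1,i}$, and $\delta_t=(\max_ir_{t,i})_+$. Afterwards,
\[
 \lambda_t=\frac{\log K}{\Delta_{t-1}},\qquad
 p_{t,i}\propto e^{\lambda_tR_{t-1,i}},\qquad
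 \delta_t=\Big(\frac1{\lambda_t}\log\sum_ip_{t,i}e^{\lambda_tr_{t,i}}\Big)_+ .
\]
In the notation of \citet{HSG}, $r_{t,i}=\bar\ell_t-\ell_{t,i}$ and $\delta_t=(\bar\ell_t-m_t)_+$. We take the mix loss $m_t$ with its logarithm, as in their Lemma~C.2, and read it as $\min_i\ell_{t,i}$ in the initial phase.

Assume \eqref{eq:coco}, and assume $D_0>0$, as otherwise $\tau_T=0$. Set $\theta=1/(\eta\mu)$, $\rho=2(\sqrt\theta+1)D_0$ and $G=L\rho$.

\paragraph{Base iterates.}
Consider a forward step $z^+=z-v$ with $v=\eta F_t(z)$, and let $\sigma=\dprod{v,z-Z_t^\star}$. We have $\sigma\geq\norm v^2$ and $\sigma\geq\norm{z-Z_t^\star}^2/\theta$, so $\norm{z^+-Z_t^\star}^2\leq(1-1/\theta)\norm{z-Z_t^\star}^2$. Summing geometric series, $u_t=Z_t^{(k)}-Z_t^\star$ satisfies
\begin{equation}\label{eq:geom}
 \sum_t\norm{u_t}\leq2\theta kD_0\qquad\text{and}\qquad\sum_t\norm{u_t}^2\leq\theta kD_0^2 .
\end{equation}
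This settles the case $K=1$, so let $K\geq2$. If $\norm{z-Z_t^\star}\leq2\sqrt\theta D_0$, the contraction gives $\norm{z^+-Z_1}\leq\rho-D_0$. Otherwise $\sigma>4D_0^2$, and
\[
 \norm{z^+-Z_1}^2-\norm{z-Z_1}^2=\norm v^2-2\sigma-2\dprod{v,Z_t^\star-Z_1}\leq-\sigma+2\sqrt\sigma D_0\leq0 .
\]
By induction, all base iterates stay within $\rho-D_0$ of $Z_1$. Thus they and $Z_t$ lie within $\rho$ of $Z_t^\star$, and $\norm{g_t}\leq G$.

\paragraph{Regret.}
We show that $R_{T,k}\leq2\Delta_T$, following \citet{deRooij}. Up to and including the first round $T_0$ with $\Delta_{T_0}>0$, we have $R_{t,i}\leq\Delta_t$ for all $i$. For $t\geq T_0$, let $W_t=\frac1K\sum_ie^{\lambda_{t+1}(R_{t,i}-\Delta_t)}$, so that $W_{T_0}\leq1$. For $t>T_0$, Jensen's inequality and $\lambda_t\geq\lambda_{t+1}$ give
\[
 W_t^{\lambda_t/\lambda_{t+1}}\leq\frac1K\sum_ie^{\lambda_t(R_{t,i}-\Delta_t)}
 =W_{t-1}\,e^{-\lambda_t\delta_t}\sum_ip_{t,i}e^{\lambda_tr_{t,i}}\leq W_{t-1}.
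\]
Hence $W_T\leq1$, and $R_{T,k}\leq\Delta_T+(\log K)/\lambda_{T+1}=2\Delta_T$.

\paragraph{Mixability gaps.}
Completing the square gives $r_{t,i}\leq G^2/(2\mu)$, so $\delta_t\leq G^2/(2\mu)$. Suppose that $\lambda_t\leq\mu/(2G^2)$, and let $y_i=\lambda_t\dprod{g_t,Z_t-Z_t^{(i)}}$. Then $\sum_ip_{t,i}y_i=0$ and $\lambda_tr_{t,i}\leq y_i-y_i^2$. Also $y_i\geq-\lambda_tG\rho\geq-1/2$, because $\dprod{g_t,Z_t-Z_t^\star}\geq0$. As in \citet{MetaGrad}, we apply the inequality $e^{y-y^2}\leq1+y$, valid for $y\geq-1/2$ \citep[Lemma~1]{CMS}, and obtain $\delta_t=0$. So $\delta_t>0$ requires $\Delta_{t-1}<2G^2(\log K)/\mu$. Therefore
\[
 \frac2\mu R_{T,k}\leq\frac4\mu\Delta_T\leq\kappa^2\rho^2(8\log K+2)\leq11\kappa^2\rho^2\log K .
\]

\paragraph{Conclusion.}
Let $x_t=Z_t-Z_t^\star$. Strong monotonicity gives $\norm{g_t-\mu x_t}\leq\norm{g_t}\leq G$, and
\[
 r_{t,k}=\dprod{g_t,x_t}-\frac\mu2\norm{x_t}^2-\dprod{g_t-\mu x_t,u_t}-\frac\mu2\norm{u_t}^2
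 \geq\frac\mu2\norm{x_t}^2-G\norm{u_t}-\frac\mu2\norm{u_t}^2 .
\]
Summing over $t$ and using \eqref{eq:geom},
\[
 \tau_T\leq11\kappa^2\rho^2\log K+4\kappa\theta\rho kD_0+\theta kD_0^2 .
\]
If $\eta=\mu/L^2$, then $\theta=\kappa^2$ and $\rho\leq4\kappa D_0$, which proves the second claim. If $\eta=1/L$, then $\theta=\kappa$, $\rho\leq(\kappa+3)D_0$ and $\rho^2\leq6(\kappa+2)D_0^2$. Hence
\[
 \tau_T\leq\big(66\kappa^2(\kappa+2)\log K+(4\kappa^2+12\kappa+1)\kappa k\big)D_0^2 .
\]
This implies \eqref{eq:HSG}, since $4\kappa^2+12\kappa+1\leq4(2+\kappa)(2\kappa+1)$ and
\[
 8(\kappa+2)(2\kappa^2+1)-66\kappa^2=6(\kappa-2)^2+8(\kappa-1)^2+16(\kappa-1)^3\geq0 .
\]
The proof is complete. \qed

\end{document}
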